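# The exact asymptotic for the stationary distribution of a Jackson network with one unreliable server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable open Jackson network with any number of nodes, exactly one of which is unreliable: its service rate is a non-constant function of an external finite Markov chain. We prove that the stationary probability of $k$ customers at this node, alone or jointly with any fixed state of the rest of the network, is asymptotic to $Ck^m\gamma^k$. The rate $\gamma$ and the integer $m$ are read off from an optimal stopping problem for the routing chain. No condition on the loads other than stability is needed, and every $m\ge0$ occurs. The constant $C$ is shown to be positive and finite, but is not computed in closed form.

## 1 Introduction

This paper concerns the exact asymptotic of the queue at an unreliable server placed inside a network. Customers keep joining this queue while the server is broken. For an isolated server the stationary distribution goes back to White and Christie [22]. Lorek [11] studied that system (Model 1) and a loop formed by the unreliable server and one reliable server of the same speed (Model 2). Using the method of Adan, Foley and McDonald [1], he obtained a purely geometric asymptotic for both.

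We replace the reliable server of Model 2 by an arbitrary open Jackson network. If customers were rerouted around the broken server, the stationary distribution would be of product form (Sauer and Daduna [21]). In our regime it is not.

We give the exact asymptotic at the unreliable server for every stable network of this kind. Two effects appear that are absent from [11]. Heavily loaded reliable nodes can store customers and release them later, which changes the decay rate. Ties between nodes can produce a factor $k^m$. Such ties are not exceptional, since identical servers in series produce them.

For two nodes there is a general theory of two-dimensional quasi-birth-and-death processes. See Miyazawa [13] for decay rates, and Ozawa and Kobayashi [18] and Ozawa [17] for exact asymptotics under technical assumptions. In [18] the power of $k$ is at most one. For three or more nodes without product form, Miyazawa [14] and Ozawa [16] bound logarithmic decay rates in related models, and Puhalskii [20] proves a large deviation principle for generalized Jackson networks. The $h$-transform methods of [1] and of Foley and McDonald [7] give exact asymptotics, but require conditions on the unknown stationary distribution along a boundary. We know of no earlier exact asymptotic covering all stable networks of the present class. The main new content is thus the case of three or more nodes.

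Our proof uses the $h$-transform, time reversal and the idea of a cascade from [1]. The description of a build-up by a reversed fluid path is due to Anantharam, Heidelberger and Tsoucas [2]. Exponential functions built from hitting probabilities of the routing chain were used for ordinary Jackson networks by Ignatiouk-Robert and Tibi [9]. Other tools are credited where they appear.

Section 2 describes the network and states the results. Section 3 contains the proofs.

## 2 Unreliable networks and results

### 2.1 Description of the network

The nodes are $1,\dots,d$, and $0$ denotes the outside. Customers arrive at node $j$ in a Poisson stream of rate $\lambda_j\ge0$. After service at $i$, a customer moves to $j\in\{0,\dots,d\}$ with probability $p_{ij}$. As usual we take $p_{ii}=0$. Every node can be reached from the outside, and the outside can be reached from every node. Let $\nu_j>0$ solve the traffic equations $\nu_j=\lambda_j+\sum_i\nu_ip_{ij}$.

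Each node has one exponential server. For $j\ge2$ its rate is a constant $\mu_j$, and $\rho_j=\nu_j/\mu_j$. Server 1 works at rate $\mu_1(\sigma(t))\ge0$, where $\sigma(t)$ is an external irreducible Markov chain on a finite set, with generator $Q$. We assume that $\mu_1(\cdot)$ is not constant, and write $\bar\mu_1$ for its stationary mean. The stability condition is
$$\nu_1<\bar\mu_1,\qquad \rho_j<1\quad(j\ge2).\tag{1}$$
Let $X(t)$ be the vector of queue lengths. Under (1), $(X,\sigma)$ has a stationary distribution $\pi(k,y,\sigma)$ (see Section 3.4). Here $k$ is the queue at node 1 and $y=(x_2,\dots,x_d)$.

For $w=(w_0,\dots,w_d)$ put $(Pw)_i=\sum_{j=0}^dp_{ij}w_j$. For $z\ge1$ let $u(z)$ be the solution of
$$u_0=1,\qquad u_1=z,\qquad u_j=\min\{\rho_j^{-1},(Pu)_j\}\quad(j\ge2),\tag{2}$$
and set $\Theta(z)=(Pu(z))_1$. This is the value of a stopping problem. A customer leaving node 1 pays $1$ on leaving the network and $z$ on returning to node 1, but may stop earlier at a node $j$ and pay $1/\rho_j$.

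Let $-\Lambda(s)$ be the Perron eigenvalue of $Q-s\,\mathrm{diag}(\mu_1)$. We show in Section 3.1 that
$$\nu_1\big(z-\Theta(z)\big)=\Lambda\big(1-\Theta(z)/z\big)\tag{3}$$
has exactly one root $z_*>1$. Put $\gamma=1/z_*$ and $u=u(z_*)$. Divide the reliable nodes into
$$S=\{j:(Pu)_j>\rho_j^{-1}\},\qquad T=\{j:(Pu)_j=\rho_j^{-1}\},\qquad F=\{j:(Pu)_j<\rho_j^{-1}\}.$$
Let $T_+$ consist of the nodes of $T$ that a customer leaving node 1 can reach without visiting $S$. Put $T_0=T\setminus T_+$ and $m=|T_+|$.

### 2.2 Result for the general network

**Theorem 2.1.** *Assume that (1) holds for the network of Section 2.1. There are constants $C(y,\sigma)>0$, with finite sum $C$, such that as $k\to\infty$*
$$\pi(k,y,\sigma)\sim C(y,\sigma)\,k^m\gamma^k\quad\text{for every }(y,\sigma),\qquad \pi(X_1=k)\sim C\,k^m\gamma^k .$$

By Scheffé's lemma, the law of the rest of the network given $X_1=k$ converges in total variation.

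**Remark: Large deviation path.** The proof follows this picture. The nodes of $S\cup T_+$ first collect a number of customers of order $k$, and then empty while node 1 fills. The nodes of $S$ must run empty just as node 1 reaches $k$. Those of $T_+$ may do so earlier, so each contributes a free parameter of order $k$.

### 2.3 Results for breakdowns and repairs

Now let $\sigma\in\{Up,Down\}$, with breakdown rate $\alpha>0$, repair rate $\beta>0$, $\mu_1(Up)=\mu$ and $\mu_1(Down)=0$.

**Proposition 2.2.** *Under (1), $z_*$ is the smallest root greater than 1 of*
$$(\mu-\nu_1z)\big(\beta-\nu_1(z-\Theta(z))\big)=\alpha\nu_1z.\tag{4}$$
*As $\alpha\to0$, $\gamma\to\max\{\nu_1/\mu,\,1/z_\beta\}$, where $z_\beta-\Theta(z_\beta)=\beta/\nu_1$.*

Consider the following loop. Customers arrive at rate $\lambda$ and visit $2,3,\dots,d,1$ in this order. They then leave with probability $p\in(0,1)$, or return to node 2. Let $\mu_*=\min_{j\ge2}\mu_j$ be attained by exactly $l$ reliable servers, and put $\rho=\lambda/(p\mu_*)$. The rate found in [11] is
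$$\gamma_p=\frac{2\lambda}{\lambda+\beta+\mu p+\alpha-\sqrt{(\mu p-\lambda-\beta-\alpha)^2+4\alpha\mu p}}.$$
With $\beta'=\beta+\lambda+(1-p)\mu_*$, define also
$$\tilde\gamma=\frac{2\lambda/p}{\mu+\beta'+\alpha-\sqrt{(\mu+\beta'+\alpha)^2-4\mu\beta'}}.$$

**Corollary 2.3.** *Assume that (1) holds for the loop. Then*
$$\pi(k,y,\sigma)\sim C(y,\sigma)\times\begin{cases}\gamma_p^k&\text{if }\rho<\gamma_p,\\ k^l\gamma_p^k&\text{if }\rho=\gamma_p,\\ k^{l-1}\tilde\gamma^k&\text{if }\rho>\gamma_p.\end{cases}$$
*In the last case $\gamma_p<\tilde\gamma<\rho$.*

**Remark: Comparison with Model 2.** For $p<1$, Model 2 is the loop with $d=2$ and $\mu_2=\mu$, and it always falls in the first case. For an example of the third case, take $\lambda=\alpha=1$, $p=1/2$, $\beta=5/2$, $\mu=8$ and $\mu_2=\dots=\mu_d=3$. Then $\pi(X_1=k)\sim Ck^{d-2}2^{-k}$.

## 3 Proofs

The letters $K,c$ denote positive constants that may change from line to line. We write $|x|$ for the $\ell^1$ norm, $e_j$ for unit vectors ($e_0=0$), and $w^x=\prod_{j\ge1}w_j^{x_j}$. Vectors indexed by a subset of the nodes are extended by zero. We often omit $\sigma$ from the notation for a state.

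All networks are built from clocks. When clock $(i,j)$ rings, a customer moves from $i$ to $j$. If $i$ is an empty node, the ring is *lost*. A node is made *free* by allowing its queue to be negative, so that it loses no rings. Induction over the rings gives two facts about freeing some nodes while keeping the clocks and the initial state.

* **(C1)** The queues at the non-free nodes can only increase.
* **(C2)** The distance between the old and new processes is at most twice the number of rings the old one has lost at the newly freed nodes.

### 3.1 The decay rate and the harmonic functions

The map in (2) is monotone and is a contraction in a weighted maximum norm. So $u(z)$ is unique, lies below every supersolution, and $u(1)\equiv1$. Moreover, $\Theta(z)$ is the minimum, over stopping sets, of the expected payment. Each expected payment is affine in $z$ with a positive constant term. Hence $s(z)=1-\Theta(z)/z$ is continuous and strictly increasing, with $s(1)=0$.

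The function $\Lambda$ is analytic and concave, with $\Lambda(0)=0$ and $\Lambda'(0)=\bar\mu_1$. Its asymptotic slopes $\max\mu_1$ and $\min\mu_1$ differ, so it is strictly concave. For $z>1$, equation (3) reads $\nu_1z=\Lambda(s(z))/s(z)$, and the right side decreases from $\bar\mu_1$. Thus $z_*$ exists, is unique, and satisfies
$$\Lambda'(s(z_*))<\nu_1z_*<\bar\mu_1.\tag{5}$$

Put $\theta_0=1$, $\theta_1=z_*$ and $\theta_j=1/\rho_j$ for $j\ge2$. For $w>0$ with $w_0=1$, let $g_j=g_j(w)=w_j-(Pw)_j$. Let $\kappa_w$ be the positive right Perron vector of $Q-(g_1/w_1)\,\mathrm{diag}(\mu_1)$ with maximal entry 1, and put $h_w(x,\sigma)=w^x\kappa_w(\sigma)$.

The traffic equations give $\sum\lambda_j(w_j-1)=\sum\nu_jg_j$. Therefore the generator $L$ of the network satisfies
$$\frac{Lh_w}{h_w}=H(w)+\sum_{j=1}^d\frac{\mu_jg_j}{w_j}\mathbf 1\{x_j=0\},\tag{6}$$
where
$$H(w)=\nu_1g_1-\Lambda(g_1/w_1)+\sum_{j\ge2}g_j(\nu_j-\mu_j/w_j).$$
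If some nodes are free, their terms drop out of the sum in (6).

Let $B_*=\{1\}\cup S\cup T$ and $n=|B_*|$. For $B\subseteq B_*$ define $u^B$ by
$$u^B=\theta\ \text{ on }B\cup\{0\},\qquad g_j(u^B)=0\ \text{ for nodes }j\notin B,$$
and write $h_B=h_{u^B}$. Then $u^{B_*}=u$, $h_\emptyset=1$ and $H(u^B)=0$.

A *chain* is a sequence $\emptyset=B_0\subset\dots\subset B_n=B_*$ with $B_i=B_{i-1}\cup\{j_i\}$ and $g_{j_i}(u^{B_i})>0$. A set is *admissible* if it occurs in a chain. By the maximum principle, every nonempty $B$ contains a node with $g_j(u^B)>0$. For $B_*$ the only such node is 1, so $j_n=1$.

The difference $u^{B_i}-u^{B_{i-1}}$ vanishes on $B_{i-1}\cup\{0\}$. It is superharmonic for $P$ elsewhere, and strictly so at $j_i$. It is therefore nonnegative, and positive at $j_i$. Consequently, for admissible $B$,
$$u^B\le u,\qquad u^B_j<\theta_j\quad\text{for nodes }j\notin B.\tag{7}$$

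### 3.2 The twisted networks

For admissible $B$ and $w=u^B$, *network $B$* has clock rates $a_{0j}=\lambda_jw_j$ and $a_{ij}=\mu_ip_{ij}w_j/w_i$. Its environment jumps at rates $Q(\sigma,\sigma')\kappa_w(\sigma')/\kappa_w(\sigma)$.

Let $S_B=\{j:g_j(w)<0\}$, so that $S_{B_*}=S$. Each ring lost at $j\in S_B$ *kills* the process with probability $1-w_j/(Pw)_j$. We regard killing as a mark and let the path continue. By (6), the generator $L^B$ of the killed process satisfies
$$h_B^{-1}L(h_Bf)=L^Bf+V_Bf,\qquad V_B=\sum_{j:\,g_j(u^B)>0}\frac{\mu_jg_j(u^B)}{\theta_j}\mathbf 1\{x_j=0\}.\tag{8}$$

Put $J=B$ if $B\ne B_*$, and $J=B_*\setminus T_+$ if $B=B_*$. Let $E$ be the set of the remaining nodes. We call $\check x=(x_E,\sigma)$ the *Markovian part* of the state.

When some nodes are free, the traffic equations with mean rates give a load for each non-free node. They also give a *velocity*, inflow minus outflow, for each free node.

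**Lemma 3.1.**

(a) *Let $B\neq B_*$ be admissible and make $B$ free. All loads are less than 1, and $j\in B$ has velocity $\nu_jg_j(u^B)$.*

(b) *In network $B_*$, free a set $J'$ with $J\subseteq J'\subseteq B_*$. Loads are less than 1 on $F$ and at most 1 on $T_+\setminus J'$. They are all less than 1 if $J'=J$. The velocity is positive at node 1, negative on $S$, zero on $T_0$, and nonpositive on $T_+\cap J'$.*

*Proof.* (a) The flows $\nu_ip_{ij}u^B_j$ solve the traffic equations. The inflow at $j$ is $\nu_ju_j^B$, and the outflow is $\nu_j(Pu^B)_j$. Now use (5) and (7).

(b) By the formula for the derivative of a simple eigenvalue, the mean of $\mu_1$ in the twisted environment is $\Lambda'(s(z_*))$. Write it as $z_*(\nu_1-\varepsilon)$, where $\varepsilon>0$ by (5).

Let $n_j$ be the expected number of visits to $j$ by a customer leaving node 1 under the original routing, up to and including the first entry into $J'\cup\{0\}$. Substitution in the traffic equations shows that the inflow at node $j$ is $u_j(\nu_j-\varepsilon n_j)$. We have $n_j=0$ on $T_0$, and $n_j>0$ on $T_+$ when $J'=J$. This gives the claims about loads.

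The velocity of $j\in J'\setminus\{1\}$ is $\nu_jg_j(u)-\varepsilon n_ju_j$. That of node 1 is $\nu_1g_1(u)+\varepsilon((Pu)_1-z_*n_1)$. Since $u$ is harmonic at the nodes outside $J'$, we have $(Pu)_1=\sum_{j\in J'\cup\{0\}}n_ju_j\ge z_*n_1$. ∎

Let $b=b^B\in\mathbb R^J$ be the velocity when $J$ is free.

### 3.3 Fluid paths

We use the following facts from [8] and [4, Chapter 7]. Let $\tilde P$ be substochastic with spectral radius less than 1, and let $\mathbf R=I-\tilde P^{\top}$. For each càdlàg input $\psi$ with $\psi(0)\ge0$, there is a unique pair $(X,Y)$ such that $X=\psi+\mathbf RY\ge0$, $Y$ is nondecreasing from 0, and $\int X_j\,dY_j=0$. This pair is Lipschitz in $\psi$ for the supremum norm on $[0,r]$, uniformly in $r$. For linear input it is called a fluid path. If all loads are less than 1, the fluid path from $x$ vanishes after time $K|x|$.

In our networks, with $\tilde P$ the twisted routing matrix,
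$$X(t)=X(0)+t\mathbf d+M(t)+\mathbf RY(t).\tag{9}$$
Here $Y_i(t)=\int_0^t\sum_ja_{ij}\mathbf 1\{X_i=0\}\,ds$ at non-free nodes, and $Y_i=0$ at free ones. The vector $\mathbf d$ is the mean drift with all servers busy. By the Poisson equation for $\sigma$, $M$ is the sum of a bounded process and a martingale with bounded jumps and bounded jump rates.

Let $\Phi(x,t)$ be the fluid path of network $B$ with $J$ free, for $x$ supported on $B$. Let $\bar Y$ be its regulator.

Define a linear map $\Pi:\mathbb R^d\to\mathbb R^J$ by letting $(\Pi e_i)_j$ be the probability that the twisted routing chain from $i$ first meets $J$ at $j$. Then $\Pi\mathbf Re_i=0$ for $i\in E$, and $\Pi\mathbf d=b$. The columns $\Pi\mathbf Re_j$, $j\in J$, form a matrix $\mathbf R^J$ of the same type as $\mathbf R$. Thus
$$\Pi X(t)=\Pi X(0)+tb+\Pi M(t)+\mathbf R^JY_J(t),\qquad \Pi\Phi(x,t)=\Pi x+tb.\tag{10}$$
For $B=B_*$, the definition of $T_0$ shows that $\Pi e_i$ vanishes on $T_0$ when $i\in T_+$.

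If $B\ne B_*$, then $\Phi(x,t)=x+tb$, and we put $\tau=0$. If $B=B_*$, apply Lemma 3.1(b) with $J'$ consisting of $J$ and the currently nonempty nodes of $T_+$. This shows that $\Phi$ is piecewise linear and that
$$\Phi_1\ge x_1+ct,\quad \Phi_S\text{ is strictly decreasing},\quad\Phi_{T_0}=x_{T_0},\quad\Phi_F=0.\tag{11}$$
Further, $\Phi_{T_+}$ vanishes exactly for $t\ge\tau(x_{T_+})$, where $\tau$ is positively homogeneous and $\tau(\zeta)\le K|\zeta|$. In both cases every node has positive throughput at all times.

**Lemma 3.2.** *In network $B$, make any subset of $J$ free and start from $x$. Let $\bar x$ be supported on $B$ and nonnegative at the non-free nodes. For every $q\ge1$,*
$$\Big\|\sup_t\big(|X(t)-\Phi(\bar x,t)|+|Y(t)-\bar Y(t)|\big)\Big\|_q\le K_q\big(\sqrt{1+r}+|x-\bar x|\big),$$
*where the supremum is over times $t\le r$ before killing.*

*Proof.* The coordinates of $\Phi$ in $J\setminus S_B$ do not decrease, so $\Phi$ is also the fluid path when they are not free. Apply the Lipschitz property to the non-free nodes outside $S_B$, counting $Y_{S_B}$ as part of the input. The other coordinates follow from (9). The supremum is therefore at most $K(|x-\bar x|+\sup|M|+\sup|Y_{S_B}|)$.

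The Burkholder–Davis–Gundy inequality bounds $\sup|M|$. The cumulative killing hazard is at least $c|Y_{S_B}|$, so the last term has an exponential tail. ∎

### 3.4 Stability and exponential moments

Suppose that all non-free nodes have loads less than 1, and let $x$ list only their queues. Following the idea of [5], put $U(x)=(\int_0^\infty|\bar x(t)|\,dt)^{1/2}$, where $\bar x(\cdot)$ is the fluid path from $x$. By the facts above, $U$ is Lipschitz and comparable to $|x|$, and $U(\bar x(t))\le(U(x)-ct)^+$.

By (9), for a large fixed $t_0$ we have $\mathbb E_xU(X(t_0))\le U(x)-2$ outside a finite set. The increments have uniformly bounded exponential moments. Hence, for all small $\eta>0$,
$$\mathbb E_xe^{\eta U(X(t_0))}\le e^{-\eta}e^{\eta U(x)}\quad\text{outside a finite set},\tag{12}$$
and consequently
$$\mathbb E_xe^{\eta U(X(t))}\le K\big(1+e^{\eta U(x)-ct}\big).\tag{13}$$
So, with $J$ free, the Markovian part of network $B$ is ergodic. Its stationary law $\varphi_B$ has full support and all moments. In particular $\pi=\varphi_\emptyset$ exists.

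We need larger exponential moments than (13) provides. Let $\mathcal W$ be the compact set of vectors $w$ with
$$1\le w\le\theta,\qquad g_1(w)\ge0,\qquad w_j\ge\min\{\theta_j,(Pw)_j\}\quad(j\ge2).$$
Then $H\le0$ on $\mathcal W$. Indeed, for $j\ge2$ either $w_j=\theta_j$ or $g_j\ge0$, so the $j$th term of $H$ is nonpositive. Also $w\ge u(w_1)$, so $0\le g_1/w_1\le s(w_1)\le s(z_*)$. Concavity then gives $\Lambda(g_1/w_1)\ge\nu_1z_*g_1/w_1\ge\nu_1g_1$.

Fix $v=\min\{\theta,(1+\delta)u\}$, with $\delta>0$ so small that $g_1(v)>0$. Then $v\in\mathcal W$. For admissible $B$ put $\psi_B(x)=(v/u^B)^x$. By (7), the bases $v_j/u^B_j$ equal 1 on $B$ and exceed 1 at the other nodes.

**Lemma 3.3.** *Let $0<a<a'<1$. In network $B$, with killing ignored and any subset of $B$ free,*
$$\sup_t\mathbb E_x\psi_B(X(t))^a\le K\psi_B(x)^{a'}.$$
*Moreover, $\pi(\psi_\emptyset^a)<\infty$.*

*Proof.* By (C1) we may make all of $B$ free. Let $\hat L$ be the generator of this network. By Lemma 3.1, (12) applies to the nodes outside $B$.

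Fix $\epsilon>0$ and build a tree with root $v$. A vertex $w$ has one child for each $j\notin B$ with $g_j(w)>\epsilon$, obtained by lowering $w_j$ to $(Pw)_j$. Children stay in $\mathcal W$. Each step lowers the sum of the coordinates by at least $\epsilon$, so the tree is finite. Put
$$\Psi=\sum_wN^{\mathrm{depth}(w)}\,h_w/h_B.$$
This function does not depend on $x_B$ and is comparable to $\psi_B$.

Apply (6) to each summand, using $H(w)\le0$. A boundary term with $g_j(w)\le\epsilon$ is at most $K\epsilon$ times that summand. If $g_j(w)>\epsilon$, then $w^x$ equals the corresponding power of the child on $\{x_j=0\}$. That boundary term is thus at most $K/N$ times the child's summand. With $N=1/\epsilon$ we get $\hat L\Psi\le K\epsilon\Psi$, where $K$ does not depend on $\epsilon$.

Let $\mathcal V=\Psi^ae^{(1-a)\eta U}$. By Hölder's inequality and (12), outside a finite set,
$$\mathbb E_x\mathcal V(X(t_0))\le e^{aK\epsilon t_0-(1-a)\eta}\,\mathcal V(x).$$
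First choose $\eta$ so small that $e^{(1-a)\eta U}\le\psi_B^{a'-a}$. Then choose $\epsilon$ so that the exponent is negative. It follows that $\mathbb E_x\mathcal V(X(t))\le K(1+e^{-ct}\mathcal V(x))$, which gives both claims. ∎

### 3.5 A representation of the stationary distribution

Let $\omega$ be a chain and $t\in\mathbb R_+^n$. Put $s_0=0$ and $s_i=t_1+\dots+t_i$. Under $\mathbb P^{\omega,t}$ the process starts from $\pi$ and runs as network $B_i$ during *phase $i$*, the interval $[s_{i-1},s_i]$. Let $\mathcal S$ be the event that it is not killed. Put
$$Z=\prod_{i=1}^nZ_i(X(s_{i-1})),\qquad Z_i=\frac{\mu_{j_i}g_{j_i}(u^{B_i})}{\theta_{j_i}}\,\mathbf 1\{x_{j_i}=0\}\,\frac{h_{B_i}}{h_{B_{i-1}}}.$$
The function $Z_i$ depends only on the Markovian part of network $B_{i-1}$.

**Lemma 3.4.** *For every state $x$,*
$$\pi(x)h_u(x)=\sum_\omega\int_{\mathbb R_+^n}\mathbb E^{\omega,t}\big[Z;\ \mathcal S,\ X(s_n)=x\big]\,dt.\tag{14}$$
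*Uniformly in $t$, $Z$ is bounded in $L^{q_0}$ for some $q_0>1$. During phase $i$, the queues outside $B_i$ have a uniformly bounded exponential moment.*

*Proof.* Let $B\neq\emptyset$ be admissible, and let $\mathbf P_r$ and $\mathbf P^B_r$ be the semigroups of $L$ and $L^B$. Choose a state $o$ with $V_B(o)>0$. Duhamel's formula and (8) give
$$\mathbf P_r(o,x)h_B(x)=h_B(o)\mathbf P^B_r(o,x)+\int_0^r\sum_{x'}\mathbf P_{r-s}(o,x')\,(h_BV_B)(x')\,\mathbf P^B_s(x',x)\,ds.$$
By Fatou's lemma, $\int_0^\infty\sum_{x'}(\pi h_BV_B)(x')\mathbf P_s^B(x',x)\,ds$ is finite. In particular $\liminf_r\mathbf P^B_r(o,x)=0$. Since $\mathbf P_r(o,x')\le\pi(x')/\pi(o)$, dominated convergence gives
$$\pi h_B=\int_0^\infty(\pi h_BV_B)\,\mathbf P^B_s\,ds.$$
In the term of $V_B$ belonging to $j$, write $\pi h_B=(\pi h_{B\setminus j})(h_B/h_{B\setminus j})$. Iterating from $B_*$ gives (14).

Write $\psi_i=\psi_{B_i}$. We have $Z_i\le K\mathbf 1\{x_{j_i}=0\}\psi_{i-1}/\psi_i$, and $\psi_i\ge\psi_{i-1}^c$ on $\{x_{j_i}=0\}$. So for $a'<1<q_0$,
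$$Z_i^{q_0}\psi_i^{a'}\le K\psi_{i-1}^{\,q_0-c(q_0-a')}.$$
The last exponent is less than 1 when $q_0$ is close to 1. Apply this bound and Lemma 3.3 alternately, from the last phase to the first. This yields $\mathbb EZ^{q_0}\le K\pi(\psi_0^a)$ for some $a<1$.

The last claim follows from Lemma 3.3 with small exponents, because the complements of the $B_i$ decrease. ∎

### 3.6 The diffusion limit of one phase

The next lemma is a diffusion approximation in the spirit of Chen and Mandelbaum [3]. Put $A=\{1\}\cup S$ and $\mathcal O=\mathbb R^A\times(0,\infty)^{T_0}$.

**Lemma 3.5.** *In network $B\ne\emptyset$ make $S_B$ free. If $B=B_*$, node 1 may also be free. Start from $k\bar x+\sqrt k\,x'+o(\sqrt k)$, with $\sigma$ and the queues outside $B$ fixed. Assume that $\bar x_j>0$ or $x'_j>0$ for each $j\in J$ with $b_j=0$.*

*Let $r=k\bar t+\sqrt k\,t'$, where either $\bar t>\tau(\bar x_{T_+})$, or $B\ne B_*$ and $\bar t=0<t'$. Put $\bar y=\Pi\bar x+\bar tb$. Then, as $k\to\infty$,*
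$$\big((X_J(r)-k\bar y)/\sqrt k,\ \check X(r)\big)\Rightarrow(\Xi+t'b,\ \check X_\infty).$$
*Here $\check X_\infty$ has law $\varphi_B$ and is independent of $\Xi$, whose law depends only on $\bar x,x',\bar t$. Moreover:*

(i) *For each non-free $j\in J$, either $\bar y_j>0$ or $\Xi_j+t'b_j>0$ almost surely.*

(ii) *If $B=B_*$ and $\bar x_{T_0}=0$, then $\Xi$ charges every nonempty open subset of $\mathcal O$.*

*Proof.* We first treat $\Pi X$ in place of $X_J$. If $\bar t=0$, Lemma 3.2 gives $\Xi=x'$, and (i) is immediate.

Let $\bar t>0$. By Lemma 3.2 and the ergodic theorem for $\sigma$, the predictable covariation of the martingale part of $M(k\cdot)/\sqrt k$ has a deterministic, piecewise linear limit. The jumps vanish uniformly. The martingale central limit theorem [6, Theorem 7.1.4] therefore gives convergence to a continuous Gaussian process with independent increments. Its covariance rate is nondegenerate, because all throughputs are positive and the jump vectors span $\mathbb R^d$.

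Let $O=\{j\in J:b_j=\bar x_j=0\}$. By Lemma 3.2, with probability tending to one a non-free node $j\in J\setminus O$ is nonempty on $[k^{2/3},r]$. Also $Y_j(k^{2/3})=O_{\mathbb P}(k^{1/3})$. Hence $Y_{J\setminus O}=o_{\mathbb P}(\sqrt k)$.

On $O$, the difference $\Pi X-X_J$ involves only queues outside $B$. These are uniformly $o_{\mathbb P}(\sqrt k)$, by Lemma 3.3 and a union bound. By (10), $(X_O,Y_O)$ thus solves a reflection problem whose scaled input converges. The Lipschitz property and (10) give the convergence of $\Pi X$, with a continuous limit.

Claim (i) is clear for $j\notin O$. Let $j\in O$. On $[\bar t-\delta,\bar t]$, the limiting regulator grows by at most a constant times the largest drop of the Gaussian input below its value at $\bar t-\delta$. So $\Xi_j>0$ if the increment of the $j$th input exceeds a suitable multiple of this drop. By scaling, that event has the same positive probability for all small $\delta$. By Blumenthal's zero–one law for the reversed input, it occurs almost surely for infinitely many $\delta=1/i$. This proves (i).

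Claim (ii) holds because the Gaussian input, started in $\mathcal O$, stays close to any given smooth path in $\mathcal O$ with positive probability.

It remains to treat the Markovian part. For fixed $l$, the variables $X_E(r-l)$ are tight as $k\to\infty$, with a bound independent of $l$. For $B\neq B_*$ this follows from (13) and (C1). For $B_*$, apply them from a time $kt''$ with $\tau<t''<\bar t$, at which $X_E=o_{\mathbb P}(k)$. Hence $X_J(r)$ and $\Pi X(r)$ have the same scaled limit.

By (i), with probability tending to one no non-free node of $J$ is empty during $[r-l,r]$. During this time $\check X$ is the ergodic chain of Section 3.4. Letting $k\to\infty$ and then $l\to\infty$ gives the law $\varphi_B$ and the independence. ∎

### 3.7 The free process and a local limit theorem

In this section $B=B_*$, so $J=A\cup T_0$. Put $D=|J|$ and $\varphi=\varphi_{B_*}$. The *free process* $\hat X$ has $A$ free, and its semigroup is $\hat{\mathbf P}_r$. Let $\tilde{\mathbf P}_r$ be the semigroup of the killed network with only node 1 free. We set it to zero at states with a negative coordinate in $S$.

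Let $\mathcal G$ be the class of functions with $0\le G(x,\sigma)\le\mathbf 1\{x_1=0\}u^{-x}$. Given the clocks, the probability of survival is exponentially small in the number of rings lost at $S$. By (C2), and since $u_j>1$ on $S\cup T$,
$$\mathbb E\big[G(X(r));\ \text{survival}\mid\text{clocks and environment}\big]\le e^{-c|\hat X_J(r)|}.\tag{15}$$

Let $W$ be the set of nodes in $T_0\cup F$ that cannot be reached from node 1 without visiting $S$, and let $W'=E\setminus W$. Customers enter $W$ only from $S$ and from the outside. So $\hat X_W$ is an ordinary Jackson network. Its loads $\rho_ju_j$ equal 1 on $T_0$ and are less than 1 elsewhere.

#### 3.7.1 Local bounds

**Lemma 3.6.** *Let $r\ge1$.*

(a) *With $J$ free, shifting the initial state by $\Delta\in\mathbb Z^J$ changes the law at time $r$ by at most $K|\Delta|/\sqrt r$ in total variation.*

(b) *For all $x$, $\xi$ and $G\in\mathcal G$,*
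$$\mathbb P_x(\hat X_J(r)=\xi)+\tilde{\mathbf P}_rG(x)\le Kr^{-D/2}(1+|x_F|)^D.$$

*Proof.* We extract Bernoulli variables, a device going back to Mineka [12]. For each free node $j$, fix a route from $j$ to 0. If exactly the clocks of this route ring, in order, the net change of the queues is $-e_j$, whatever the state.

Assign the unit time intervals cyclically to the free nodes. Call an interval *special* if it contains either no ring or exactly the route of its node. Given $\sigma$ at the two ends of the interval, both outcomes have probability at least $c$. So each free node has at least $cr$ special intervals, except with probability $Ke^{-cr}$.

Condition on $\sigma$ at integer times, on the set of special intervals, and on everything in the other intervals. The non-free queues at time $r$ are then determined. The free ones are independent, and each is a constant minus a sum of independent Bernoulli variables with parameters bounded away from 0 and 1. A sum of at least $cr$ such variables is unimodal, with atoms at most $K/\sqrt r$. This proves (a), and also
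$$\mathbb P_x(\hat X_J(r)=\xi)\le Kr^{-|A|/2}\,\mathbb P_x(\hat X_{T_0}(r)=\xi_{T_0})+Ke^{-cr}.\tag{16}$$

Suppose $d_0=|T_0|\ge1$. We use Nash's method [15]. The measure $\mathfrak m_W(y)=\prod_{j\in W}(\rho_ju_j)^{y_j}$ is invariant for $\hat X_W$. Move one extra customer from $j$ along a route out of $W$, as in Popov [19]. This shows that the Dirichlet form satisfies
$$\mathcal E(f)\ge c\sum_{y,j}\mathfrak m_W(y)\big(f(y+e_j)-f(y)\big)^2.$$
Cut $\mathbb N^{T_0}$ into cubes of side $l$. The Poincaré inequalities for a cube and for geometric laws tensorize, and give
$$\|f\|_2^2\le Kl^2\mathcal E(f)+Kl^{-d_0}\|f\|_1^2\qquad(l=1,2,\dots).$$

Let $f_r$ evolve by the semigroup of $\hat X_W$ or its adjoint, with $\|f_0\|_1=1$. Put $\phi(r)=\|f_r\|_2^2$, so that $\phi'=-2\mathcal E(f_r)$. While $\phi\ge2K$, take $l=1$ to get $\phi'\le-c\phi$. Afterwards take $l=\lceil(2K/\phi)^{1/d_0}\rceil$ to get $\phi'\le-c\phi^{1+2/d_0}$. Hence $\phi(r)\le Kr^{-d_0/2}+e^{-cr}\phi(0)$.

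Apply this at time $r/2$ to the indicator of $\{y_{T_0}=\xi_{T_0}\}$ and, for the adjoint, to the density of the initial point mass. The Cauchy–Schwarz inequality gives
$$\mathbb P_x(\hat X_{T_0}(r)=\xi_{T_0})\le\min\big\{1,\,Kr^{-d_0/2}+Ke^{K|x_F|-cr}\big\}\le Kr^{-d_0/2}(1+|x_F|)^D.$$
With (16) and (15), this proves (b). ∎

#### 3.7.2 Time reversal

Replace the output of $W$ by independent Poisson streams of rates $\nu_ip_{ij}u_j$, for $i\in W$ and $j\notin W$. Let $\varphi'$ be the resulting stationary law of $(x_{W'},\sigma)$. The measure
$$\mathfrak m(x,\sigma)=\mathrm{const}\cdot\mathfrak m_W(x_W)\,\varphi'(x_{W'},\sigma)$$
is invariant for $\hat X$. This is quasi-reversibility [10], and it is checked as follows.

The reversed process undoes a move from $i$ to $j$ at rate $a_{ij}\mathfrak m(x+e_i-e_j)/\mathfrak m(x)$, provided $x_j>0$ or $j\in A\cup\{0\}$. For $j\in W$ these rates sum over $i$ to $\mu_j\mathbf 1\{x_j>0\}$, the forward service rate at $j$. The remaining forward and reversed rates have equal sums, by the balance equations for $\varphi'$ and because the total flows into and out of $W$ agree. The same check applies with $T_0$ free, so we may normalize to have $\mathfrak m(x,\sigma)=\varphi(\check x)$.

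Let $X^*$ be the reversed process. Its rates depend only on $(x_{W'},\sigma)$ and the indicators just mentioned. Undoing a move into $W$ does not affect $W'$. Using common clocks, we obtain:

* **(C3)** Two copies of $X^*$ started with the same Markovian part can be coupled so that their distance never increases.

For fixed $x'$, every $q$, and $r,a\ge1$, we claim that
$$\mathbb P_{x'}\big(|X^*_J(r)-x'_J+rb|>a\sqrt r\big)\le Ka^{-q}.\tag{17}$$
By (C3), at the cost of replacing $a$ by $a-D$, we may average the starting point over $x'+[0,\sqrt r]^J$. After time reversal, this average is at most
$$Kr^{-D/2}\sum_{x:\,|x_J-x'_J+rb|>(a-D)\sqrt r}\varphi(\check x)\,\mathbb P_x\big(\hat X_J(r)\in x'_J+[0,\sqrt r]^J\big).$$
Lemma 3.2 gives $\|\hat X_J(r)-x_J-rb\|_{q+D}\le K(\sqrt r+|x_E|)$, and Markov's inequality yields (17).

By the Borel–Cantelli lemma and the boundedness of the jump rates, $X_J^*(r)/r\to-b$ almost surely. In particular, the coordinates of $X^*_S$ tend to $+\infty$.

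#### 3.7.3 The local limit theorem

**Proposition 3.7.** *There are a continuous probability density $f$ on $\mathcal O$ and a nonzero measure $\ell$ on $\{x_1=0\}$ with the following property. Suppose that the states $x_r$ have a fixed Markovian part and that $((x_r)_J+rb)/\sqrt r\to\chi\in\mathcal O$. Then, for every $G\in\mathcal G$,*
$$r^{D/2}\,\tilde{\mathbf P}_rG(x_r)\to f(\chi)\,\ell(G)<\infty .$$

*Proof.* Write $\chi_r(x)=(x_J+rb)/\sqrt r$.

*Step 1: equicontinuity.* Take two states with fixed, possibly different, Markovian parts. Suppose their values of $\chi_r$ lie in a compact subset of $\mathcal O$ and differ by at most $\epsilon<1/2$. By Lemma 3.2, no node of $S\cup T_0$ empties before time $\epsilon r$, except with probability $K\epsilon+o(1)$. On that time interval we may therefore treat $J$ as free.

Run the two copies independently until their Markovian parts meet. This takes an almost surely finite time whose law does not depend on $r$. Then use Lemma 3.6(a). The two laws at time $\epsilon r$ differ by at most $K\sqrt\epsilon+o(1)$ in total variation.

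By Lemmas 3.6(b) and 3.3 and the Cauchy–Schwarz inequality, the two values of $r^{D/2}\tilde{\mathbf P}_rG$ differ by at most $K\epsilon^{1/4}+o(1)$. So every sequence $r\to\infty$ has a subsequence along which $r^{D/2}\tilde{\mathbf P}_rG$ converges locally uniformly to a continuous function of $\chi$ alone.

*Step 2: the reversed process.* Let $f_1$ be Lipschitz with compact support in $\mathcal O$. Let $f_2$ be a continuous probability density with compact support in $\mathcal O\cap\{|\chi|\le\epsilon\}$. By (C3) and time reversal, $\mathbb E_{x'}f_1(\chi_r(X^*(r)))$ differs by $O(\epsilon)+o(1)$ from
$$\frac{r^{-D/2}}{\varphi(\check x')}\sum_x\varphi(\check x)\,f_1(\chi_r(x))\,\mathbb E_x\big[f_2(\hat X_J(r)/\sqrt r);\ (\hat X_E,\sigma)(r)=\check x'\big].$$
By Lemma 3.5 with $k=r$, $\bar x=-b$ and $\bar t=1$, this Riemann sum has a limit independent of $x'$.

Letting $\epsilon\to0$, we see that the law of $\chi_r(X^*(r))$ converges vaguely on $\mathcal O$ to a measure $\mathfrak n$ independent of $x'$. By (17), no mass escapes to infinity. Time reversal and Lemma 3.6(b) give $\mathbb P_{x'}(X^*_J(r)=\xi)\le Kr^{-D/2}$, so none escapes to $\partial\mathcal O$. Thus $\mathfrak n$ is a probability measure.

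*Step 3: the killing.* The killed and free processes agree until the first time $\vartheta$ at which a coordinate of $\hat X_S$ is nonpositive. By (15), for $l\le r$,
$$\big|\tilde{\mathbf P}_rG-\hat{\mathbf P}_{r-l}\tilde{\mathbf P}_lG\big|(x)\le\mathbb E_x\big[e^{-c|\hat X_J(r)|};\ \vartheta\le r-l\big].$$
The $\mathfrak m$-integral of the right side is at most
$$\epsilon_l=\sum_{x'}\mathfrak m(x')\,e^{-c|x'_J|}\,\mathbb P_{x'}\big(X^*_j(t)\le0\text{ for some }j\in S,\ t\ge l\big),$$
and $\epsilon_l\to0$ by dominated convergence.

The numbers $\mathfrak m\tilde{\mathbf P}_rG$ are bounded, by (15) and invariance. The last estimate shows that they converge, uniformly over $\mathcal G$. The limit defines the measure $\ell$. If $x_1=0$ and the coordinates of $x_S$ are large, then
$$\ell(x)\ge\mathfrak m(x)\,\mathbb P_x\big(X_S^*(t)>0\text{ for all }t\big)>0.$$

Finally, up to an error $O(\epsilon_l)$,
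$$\sum_x\mathfrak m(x)f_1(\chi_r(x))\,\tilde{\mathbf P}_rG(x)=\sum_{x'}\mathfrak m(x')\,\tilde{\mathbf P}_lG(x')\,\mathbb E_{x'}f_1\big(\chi_r(X^*(r-l))\big).$$
Let $r\to\infty$ and then $l\to\infty$. By Step 2, the left side tends to $\mathfrak n(f_1)\ell(G)$. Lemma 3.6(b) justifies passing to the limit in the sum over Markovian parts. So every subsequential limit in Step 1 is a density of $\ell(G)\mathfrak n$. Since $\ell\neq0$, the measure $\mathfrak n$ has a continuous density $f$, and the claim follows. ∎

### 3.8 Proof of Theorem 2.1

Here $\Pi,b,\Phi,J,D$ refer to network $B_*$. Fix $G\in\mathcal G$ and a chain $\omega$, and put
$$I_k(t)=\mathbb E^{\omega,t}\big[Z\,G(X(s_n)-ke_1);\ \mathcal S\big].$$
We shall prove that
$$k^{-m}\int_{\mathbb R^n_+}I_k(t)\,dt\to c_\omega\,\ell(G),\qquad 0<\sum_\omega c_\omega<\infty,\tag{18}$$
with $c_\omega$ independent of $G$.

For $0\le i<n$ put $\xi^i(t)=\sum_{l\le i}t_lb^{B_l}$, and let $\xi=\xi^{n-1}$. The map $(t_1,\dots,t_{n-1})\mapsto\xi\in\mathbb R^{S\cup T}$ is triangular with positive diagonal. Since $b_1>0$, the linear map
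$$\Gamma t=\big(\xi_{T_+},\ \Pi\xi+t_nb\big)\in\mathbb R^{T_+}\times\mathbb R^J$$
is invertible.

We write $\xi^\pm$ for positive and negative parts. Apply Lemma 3.2 in each phase, using the moment bounds of Lemma 3.4. Before killing, the following hold with errors measured in any $L^q$:

* **(F1)** $X(s_i)=\xi^i+O(\sqrt{1+s_n})$ for $i<n$. Throughout the last phase, $X(s_{n-1}+\cdot)=\Phi(\xi^+,\cdot)+O(\sqrt{1+s_n})$.
* **(F2)** Over an interval of length $r\ge1$ in the last phase, the increment of $\Pi X$ is $rb+O(\sqrt r)$.

#### 3.8.1 Truncation

Call a quantity *negligible* if it is $O((k+s_n)^{-q})$ for every $q$. Since $Z$ is bounded in $L^{q_0}$, events of negligible probability contribute negligibly to $I_k$.

The function $G$ decays exponentially in $x_{S\cup T}$, and $X_F$ has bounded moments. So we may restrict to $|X(s_n)-ke_1|\le(k+s_n)^{1/3}$. By (F1), $I_k(t)$ is negligible unless
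$$\max_{i<n}|(\xi^i)^-|+|\Phi(\xi^+,t_n)-ke_1|\le(k+s_n)^{2/3}.\tag{19}$$
We set $I_k=0$ where (19) fails and outside $\mathbb R_+^n$. This does not affect (18).

We have $ct_n\le\Phi_1(\xi^+,t_n)\le Kt_n$, $|\xi^+|\le|\Phi(\xi^+,t_n)|+Kt_n$ and $s_n\le K(|\xi|+t_n)$. Hence there is $c_0>0$ such that, for large $k$, (19) implies
$$2c_0k\le t_n\le s_n\le Kk.\tag{20}$$
By (11) and (F1), the probability that node 1 is empty in the second half of the last phase, before killing, is negligible. We may therefore use $\tilde{\mathbf P}$ during that half.

#### 3.8.2 An integrable bound

Put $\chi=(\Pi\xi+t_nb-ke_1)/\sqrt k$. We claim that
$$I_k(t)\le Kk^{-D/2}(1+|\chi|)^{-D-1}.\tag{21}$$
By (20), $|\chi|\le K\sqrt k$, so negligible errors do not matter. For $|\chi|\le2$, apply Lemma 3.6(b) at time $s_n-c_0k$, and then Hölder's inequality.

For $|\chi|>2$, put $r_i=2^{-i}c_0k$ for $0\le i\le N$, where $1\le r_N<2$. Let
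$$\Delta_i=\Pi X(s_n-r_i)+r_ib-ke_1,\qquad\Delta_{-1}=\sqrt k\,\chi.$$
Up to a negligible contribution, $|\Delta_N|\le\sqrt k$. Then for some $i$,
$$|\Delta_i-\Delta_{i-1}|\ge c\,2^{-i/4}\sqrt k\,|\chi|.$$
This event is determined at time $s_n-r_i$. By (F1) and (F2), it has probability at most $K_q(2^{i/4}|\chi|)^{-q}$, jointly with survival to that time. Apply Lemma 3.6(b) at time $s_n-r_i$ and then Hölder's inequality. For every $q$ we obtain
$$I_k(t)\le K_q\sum_{i\geq0}(2^{-i}k)^{-D/2}\,(2^{i/4}|\chi|)^{-q}.$$
Taking $q>2D$ proves (21).

#### 3.8.3 The limit

Substitute $t=k\bar t+\sqrt k\,t'$, where $\bar t=\Gamma^{-1}(\zeta,e_1)$ and $t'=\Gamma^{-1}(\zeta',\chi)$. The variable $\zeta'$ only translates $\zeta$, so we may average it over the standard Gaussian law $\mathcal N$ on $\mathbb R^{T_+}$. This lets $t'$ range over all of $\mathbb R^n$. We get
$$k^{-m}\int I_k\,dt=\frac1{|\det\Gamma|}\int k^{D/2}I_k(k\bar t+\sqrt k\,t')\,d\zeta\,\mathcal N(d\zeta')\,d\chi.\tag{22}$$
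If $m=0$, the variables $\zeta,\zeta'$ are absent. By (20), the integrand vanishes unless $|\zeta|\le K+|\zeta'|$. By (21), it is therefore enough to prove convergence almost everywhere.

By (19) and (20), the integrand is eventually zero unless
$$\bar t\ge0,\qquad \xi^i(\bar t)\ge0\ \ (i<n),\qquad \bar t_n>0,\qquad\bar t_n\ge\tau(\zeta).$$
We have $\bar t_n=(1-(\Pi\zeta)_1)/b_1$, and $\tau$ is homogeneous. So each ray from the origin contains at most one $\zeta$ with $\bar t_n=\tau(\zeta)$, and we may assume $\bar t_n>\tau(\zeta)$. Then $\Phi(\xi(\bar t),\bar t_n)=e_1$, so (19) holds for large $k$. We may also assume that $t'_i>0$ whenever $\bar t_i=0$.

*The phases $i<n$.* We treat these in turn. Call a coordinate *positive* at time $s_i$ if its value in $\xi^i(\bar t)$ is positive, or if that value is zero and its limit on the scale $\sqrt k$ is positive.

Suppose that, on survival, $(X(s_{i-1})-k\xi^{i-1}(\bar t))/\sqrt k$ converges in law and all coordinates in $B_{i-1}$ are positive. Run phase $i$ with $S_{B_i}$ free. Lemma 3.5 applies, because $j_i$ has positive velocity. It shows that the coordinates in $B_i\setminus S_{B_i}$ are positive at time $s_i$.

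Changing $t'_i$ translates the limit of each coordinate in $S_{B_i}$ at a nonzero rate. Given $t'_1,\dots,t'_{i-1}$, these limits therefore have no atom at zero, except for countably many $t_i'$. Two cases remain.

* All coordinates in $S_{B_i}$ are positive at time $s_i$. Their velocities are negative. By Lemma 3.2, their fluctuations are $O_{\mathbb P}(\sqrt k)$ over the phase and $O_{\mathbb P}(k^{1/3})$ over its last $k^{2/3}$ time units. So, with probability tending to one, none of them has hit zero. The original process then coincides with this one and survives.
* One of them is negative, of order $\sqrt k$. By (C2), the number of rings that the original process loses at $S_{B_i}$ tends to infinity. It is killed with probability tending to one.

This completes the induction for almost every $t'$. By Lemma 3.5, the Markovian parts at $s_0,\dots,s_{n-1}$ are asymptotically independent of each other, of the scaled queues and of survival. Their limit laws are $\varphi_{B_0},\dots,\varphi_{B_{n-1}}$.

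*The last phase.* Choose $0<\delta<\min\{\bar t_n/2,\ \bar t_n-\tau(\zeta)\}$. By (11), $\xi(\bar t)$ vanishes on $T_0$, and the fluid coordinates in $S$ are positive before time $\bar t_n$. So, with probability tending to one, no ring is lost at $S$ in this phase before time $s_n-\delta k$. By Lemma 3.5, on survival,
$$\big(X_J(s_n-\delta k)-ke_1+\delta kb\big)/\sqrt{\delta k}$$
converges in law, jointly with the Markovian parts. Its limit is a subprobability measure $\mathfrak p$ on $\mathcal O$.

Apply Proposition 3.7 with $r=\delta k$. Lemmas 3.4 and 3.6(b) give uniform integrability. Hence the integrand of (22) tends to
$$\delta^{-D/2}\,\mathfrak p(f)\,\ell(G)\prod_{i=1}^n\varphi_{B_{i-1}}(Z_i).\tag{23}$$
This proves the convergence in (18), and $c_\omega<\infty$ by (21).

#### 3.8.4 Positivity of the constant

Each $\varphi_{B_{i-1}}(Z_i)$ is positive. By Lemma 3.5(ii), $\mathfrak p(f)>0$ whenever $\mathfrak p\ne0$. It remains to show that the process survives the first $n-1$ phases with positive limiting probability, for a set of $(\zeta,t')$ of positive measure. This is trivial if $n=1$.

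For a chain $\omega$, consider the linear forms $t_i$ and $\xi^i_j(t)$, for $i<n$ and $j\in B_i$. They are nonzero, and we regard them as functions of $\xi$. Let $\mathcal K_\omega$ be the open cone on which they are all positive.

The closures of these cones cover $\mathbb R_+^{S\cup T}$. To see this, start from $\xi\ge0$ and $B=S\cup T$. Move in the direction $-b^B$ until a coordinate with $b^B_j>0$ is zero, delete $j$ from $B$, and repeat. This produces a chain whose forms are all nonnegative at $\xi$. They are all positive unless $\xi$ lies in one of finitely many hyperplanes.

For small $\zeta>0$ we have $\bar t_n>\tau(\zeta)$. We also have $\xi(\bar t)\ge0$, because $b_S<0$. The vector $\xi(\bar t)$ does not depend on $\omega$, so it lies in the closure of some nonempty $\mathcal K_\omega$.

Take $t'$ in the nonempty open set where all forms of this chain exceed a large number $a$. During phase $i$, the coordinates in $S_{B_i}\subseteq B_{i-1}$ of the segment from $\xi^{i-1}(t)$ to $\xi^i(t)$ then exceed $a\sqrt k$. By Lemma 3.2, if $a$ is large, then for all large $k$ none of these nodes empties, with probability at least $1/2$. This proves (18).

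#### 3.8.5 Conclusion

In (14) and (18), take $G$ supported on one state. This gives
$$k^{-m}\gamma^{-k}\pi(k,y,\sigma)\to C(y,\sigma)=\frac{\ell(0,y,\sigma)}{h_u(0,y,\sigma)}\sum_\omega c_\omega .$$
Taking $G$ proportional to $\mathbf 1\{x_1=0\}/h_u$ gives the asymptotic of $\pi(X_1=k)$, with $C=\sum C(y,\sigma)\in(0,\infty)$.

Finally, $(k,y,\sigma)$ can be reached from $(k,y',\sigma')$ by a sequence of transitions that does not depend on $k\geq1$. The balance equations then give $\pi(k,y,\sigma)\ge c\,\pi(k,y',\sigma')$. So every $C(y,\sigma)$ is positive. ∎

### 3.9 Proofs of Proposition 2.2 and Corollary 2.3

*Proof of Proposition 2.2.* The function $z-\Theta(z)=zs(z)$ increases from 0 to infinity. By (1), the left side of (4) exceeds the right side at $z=1$. It decreases until its first zero, $\min\{\mu/\nu_1,z_\beta\}$, so (4) has exactly one root $z>1$ before that point.

At this root, with $s=s(z)$, the positive vector $\big(1,\ \beta/(\beta-\nu_1zs)\big)$ is an eigenvector of $Q-s\,\mathrm{diag}(\mu,0)$ with eigenvalue $-\nu_1zs$. Thus (3) holds. As $\alpha\to0$, the root tends to the first zero of the left side. ∎

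*Proof of Corollary 2.3.* Here $\nu_j=\lambda/p$ for every $j$, and
$$u_j(z)=\min\{\rho_j^{-1},\dots,\rho_d^{-1},z\},\qquad\Theta(z)=p+(1-p)\min\{z,1/\rho\}.$$
For $z\le1/\rho$, equation (4) becomes $(\mu p-\lambda z)(\beta+\lambda-\lambda z)=\alpha\lambda z$, whose smaller root is $1/\gamma_p$.

If $\rho<\gamma_p$, then $z_*=1/\gamma_p$ and $S=T=\emptyset$. If $\rho=\gamma_p$, then again $z_*=1/\gamma_p$ and $S=\emptyset$, while $T_+$ consists of the $l$ slowest servers.

If $\rho>\gamma_p$, then $z_*>1/\rho$, and (4) becomes $(\mu-\nu_1z)(\beta'-\nu_1z)=\alpha\nu_1z$. This gives $z_*=1/\tilde\gamma$. Since $\Theta(z)<p+(1-p)z$ for $z>1/\rho$, we also have $z_*<1/\gamma_p$. The last of the slowest servers belongs to $S$. Before it, the other $l-1$ slowest servers belong to $T$, and all remaining servers belong to $F$. The nodes after it cannot be reached without visiting $S$. Hence $m=l-1$. ∎
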